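# A short convergence proof for a two-step forward–backward algorithm with linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai, Noor, Kankam and Cholamjiak proposed a two-step forward–backward algorithm for minimizing a sum $f+g$ of proper lower semicontinuous convex functions on a Hilbert space. They proved weak convergence when a minimizer exists, $\nabla f$ is uniformly continuous and bounded on bounded sets, and the stepsizes are bounded away from zero. We give a short, self-contained proof of this theorem for the full range of parameters. Completing one square yields a descent inequality that controls both the iterates and the objective values. With a few more lines we remove the assumption on the stepsizes. The same holds for the projected algorithm, provided that the closed convex constraint set contains a minimizer of $f+g$ over the whole space.

**MSC:** 65K05; 90C25; 90C30

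**Keywords:** Forward–backward algorithm; Linesearch; Projection and contraction method; Weak convergence

## 1 Introduction

Let $H$ be a real Hilbert space, and consider the problem

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

where $f$ and $g$ are proper, lower semicontinuous and convex, and $f$ is differentiable on $H$. For each $\alpha>0$, its solutions are the fixed points of the forward–backward map

$$T_\alpha x=\operatorname{prox}_{\alpha g}\bigl(x-\alpha\nabla f(x)\bigr). \tag{1.2}$$

The classical choice of $\alpha$ depends on a Lipschitz constant of $\nabla f$ [6]. Building on work of Tseng [14], Bello Cruz and Nghia [4] chose it by backtracking instead.

**Algorithm 1.1** ([4]) Fix $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac12)$ and $x^0\in\operatorname{dom}g$. Put $x^{k+1}=T_{\alpha_k}x^k$, where $\alpha_k$ is the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

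$$\alpha_k\|\nabla f(x^{k+1})-\nabla f(x^k)\|\le\delta\|x^{k+1}-x^k\|.$$

The iterates converge weakly to a solution if one exists and $\nabla f$ is uniformly continuous and bounded on bounded sets.

Projection and contraction methods [8, 12] use the forward–backward point only to construct a search direction. Zhang and Wang [15] studied such a method for monotone inclusions. For (1.1) it reads as follows.

**Algorithm 1.2** ([15]) For $\gamma\in(0,2)$ and suitable stepsizes $\alpha_k$, put $y^k=T_{\alpha_k}x^k$ and

$$d_k=x^k-y^k-\alpha_k\bigl(\nabla f(x^k)-\nabla f(y^k)\bigr),\qquad x^{k+1}=x^k-\gamma\frac{\langle x^k-y^k,d_k\rangle}{\|d_k\|^2}\,d_k .$$

Here $d_k/\alpha_k$ is a subgradient of $F$ at $y^k$, and it determines a hyperplane separating $x^k$ from the solutions. This is the viewpoint of Solodov and Svaiter [11]. General treatments are given in [5, 7], and recent linesearch methods without Lipschitz continuity in [1, 2].

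Suantai, Noor, Kankam and Cholamjiak [13] combined a contraction step with two forward–backward steps and the linesearch of [9]. Their main result [13, Theorem 3.4] is the weak convergence of this method, under conditions (1) and (2) of Sect. 3, when a solution exists and the stepsizes are bounded away from zero. Their proof, the only one we know of, runs through twenty numbered displays.

We prove the same theorem by a short computation, using only textbook facts and Opial's lemma. We also prove that the linesearch terminates, which [13] quotes from [9]. The lemma that gives termination further shows that the lower bound on the stepsizes can be dropped from both convergence theorems of [13].

The separation viewpoint is taken from the works cited above. Keeping the objective gap in the descent inequality and examining the last rejected stepsize are also known devices; see [4, Proposition 4.1 and Theorem 4.2] and [14]. Our contribution is the short derivation of the two-step estimate (3.3), in a form to which these devices apply.

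Section 2 lists the facts we need. Section 3 contains the algorithms and the proofs. Section 4 gives an example in which the stepsizes tend to zero, and Sect. 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $S_*$ for the solution set of (1.1), and $F_*$ for the optimal value. The subdifferential of a convex function $h$ is

$$\partial h(y)=\{u\in H: h(w)\ge h(y)+\langle u,w-y\rangle\text{ for all }w\in H\}.$$

We use the following standard facts [3], in which $\alpha>0$.

- The map $\operatorname{prox}_{\alpha g}=(\mathrm{Id}+\alpha\partial g)^{-1}$ is single-valued and nonexpansive on $H$, and $T_\alpha x=x$ if and only if $x\in S_*$.
- A lower semicontinuous convex function is weakly lower semicontinuous.
- A nonempty closed convex set $\Omega$ is weakly closed, and the projection $P_\Omega$ onto it is nonexpansive.

If $y=T_\alpha x$, then $x-\alpha\nabla f(x)-y\in\alpha\partial g(y)$ by definition. Adding $\alpha\nabla f(y)$ gives an element of $\alpha\partial F(y)$. Hence

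$$\bigl\langle x-y-\alpha\bigl(\nabla f(x)-\nabla f(y)\bigr),\,y-x_*\bigr\rangle\ \ge\ \alpha\bigl(F(y)-F_*\bigr)\ \ge\ 0\qquad(x_*\in S_*). \tag{2.1}$$

**Lemma 2.1** (Opial [10]; see [3, Lemma 2.39]) *Let $S\subset H$ be nonempty, and let $(x^k)$ be a sequence in $H$. Suppose that $(\|x^k-x\|)$ converges for every $x\in S$ and that every weak subsequential limit of $(x^k)$ lies in $S$. Then $(x^k)$ converges weakly to a point of $S$.*

## 3 Main results

Throughout this section we keep the standing assumptions of [13]: $S_*\ne\emptyset$, and

1. $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, with $f$ differentiable on $H$;
2. on each bounded subset of $H$, the map $\nabla f$ is bounded and uniformly continuous.

**Algorithm 3.1** ([13]) Fix $\sigma>0$, $\theta\in(0,1)$, $\gamma\in(0,2)$, $\delta\in(0,\frac16)$ and $x^0\in H$. Put $\kappa=\frac12-3\delta>0$. Call a pair $(x,\alpha)$ *accepted* if the points $y=T_\alpha x$ and $z=T_\alpha y$ satisfy

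$$\alpha\max\bigl\{\|\nabla f(x)-\nabla f(y)\|,\|\nabla f(y)-\nabla f(z)\|\bigr\}\le\delta\bigl(\|x-y\|+\|y-z\|\bigr), \tag{3.1}$$

and *rejected* otherwise. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Let $\alpha_k$ be the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $(x^k,\alpha_k)$ is accepted. Put

$$y^k=T_{\alpha_k}x^k,\qquad z^k=T_{\alpha_k}y^k,\qquad r_k=\bigl(\|x^k-y^k\|^2+\|y^k-z^k\|^2\bigr)^{1/2}.$$

*Step 2.* Put $x^{k+1}=x^k-\gamma\eta_kd_k$, where

$$d_k=x^k-z^k-\alpha_k\bigl(\nabla f(x^k)-\nabla f(z^k)\bigr),\qquad \eta_k=\frac{\kappa r_k^2}{\|d_k\|^2}.$$

*Remark 3.2* When $d_k=0$ the quotient is undefined, and we set $\eta_k=1$. This choice does not affect $x^{k+1}$. By (3.3) below, the case occurs only when $r_k=0$, that is, when $x^k$ is already a solution.

The next lemma shows that the algorithm is well defined. It plays no other role in Theorem 3.4.

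**Lemma 3.3**

(i) *If $u^n\rightharpoonup\bar x$, $0<\beta_n\to0$, and every pair $(u^n,\beta_n)$ is rejected, then $\bar x\in S_*$.*

(ii) *The linesearch in Step 1 terminates at every point of $H$.*

*Proof* (i) Fix $x_*\in S_*$. Put $v^n=T_{\beta_n}u^n$ and $w^n=T_{\beta_n}v^n$, and let $M_n$ be the maximum in (3.1) for the triple $(u^n,v^n,w^n)$. Since the proximal map is nonexpansive,

$$\|T_\beta x-x_*\|\le\|x-x_*\|+\beta\|\nabla f(x)-\nabla f(x_*)\|\qquad(x\in H,\ \beta>0).$$

As $(u^n)$ is bounded, condition (2) shows in turn that $(v^n)$, $(w^n)$ and $(M_n)$ are bounded. Rejection means that

$$\|u^n-v^n\|+\|v^n-w^n\|<\beta_nM_n/\delta .$$

The left side therefore tends to $0$. So $v^n\rightharpoonup\bar x$, and $M_n\to0$ by uniform continuity. By (2.1) and the last display,

$$F(v^n)-F_*\le(1+1/\delta)M_n\|v^n-x_*\|\to0 .$$

Weak lower semicontinuity gives $\bar x\in S_*$.

(ii) If $(x,\sigma\theta^n)$ were rejected for every $n$, then $x\in S_*$ by (i). But then $x=y=z$ in (3.1), so every such pair would be accepted. □

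We now prove the main theorem of [13].

**Theorem 3.4** *Under the standing assumptions, suppose that the stepsizes of Algorithm 3.1 satisfy $\inf_k\alpha_k>0$. Then $(x^k)$ converges weakly to a point of $S_*$.*

*Proof* Fix $x_*\in S_*$ and $k$. Write $e_k=F(y^k)-F_*\ge0$ and

$$a=x^k-y^k,\quad b=y^k-z^k,\quad p=\alpha_k\bigl(\nabla f(x^k)-\nabla f(y^k)\bigr),\quad q=\alpha_k\bigl(\nabla f(y^k)-\nabla f(z^k)\bigr).$$

Then $d_k=(a-p)+(b-q)$ and $\|a\|,\|b\|\le r_k$. From (3.1) we obtain, in turn,

$$\|p\|,\|q\|\le2\delta r_k,\qquad\|d_k\|\le3r_k,\qquad\eta_k\ge\kappa/9. \tag{3.2}$$

By (2.1), $\langle a-p,y^k-x_*\rangle\ge\alpha_ke_k$ and $\langle b-q,z^k-x_*\rangle\ge0$. Since $x^k=y^k+a=z^k+a+b$, it follows that

$$\begin{aligned}
\langle d_k,x^k-x_*\rangle-\alpha_ke_k&\ge\langle a-p,a\rangle+\langle b-q,a+b\rangle\\
&=\tfrac12r_k^2+\tfrac12\|a+b-q\|^2-\langle p,a\rangle-\tfrac12\|q\|^2\\
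&\ge\bigl(\tfrac12-2\delta-2\delta^2\bigr)r_k^2\ \ge\ \kappa r_k^2 .
\end{aligned} \tag{3.3}$$

In particular, $d_k=0$ forces $r_k=0$, so $\eta_k\|d_k\|^2=\kappa r_k^2$ in all cases. Expanding the square and using (3.3) and (3.2), we get

$$\begin{aligned}
\|x^k-x_*\|^2-\|x^k-\gamma\eta_kd_k-x_*\|^2&=\gamma\eta_k\bigl(2\langle d_k,x^k-x_*\rangle-\gamma\kappa r_k^2\bigr)\\
&\ge\frac{\gamma\kappa}{9}\bigl(2\alpha_ke_k+(2-\gamma)\kappa r_k^2\bigr).
\end{aligned} \tag{3.4}$$

Thus $(\|x^k-x_*\|)$ is nonincreasing, hence convergent, and the left side of (3.4) tends to $0$. So $r_k\to0$ and $\alpha_ke_k\to0$. Since $\inf_k\alpha_k>0$, we have $F(y^k)\to F_*$.

If $x^{k_n}\rightharpoonup\bar x$, then $y^{k_n}\rightharpoonup\bar x$ because $r_k\to0$. Hence $F(\bar x)\le\liminf_nF(y^{k_n})=F_*$, so $\bar x\in S_*$. Lemma 2.1 finishes the proof. □

*Remark 3.5* The proof in [13] starts from the same two subgradients, but without the term $\alpha_ke_k$. The argument above is shorter for three reasons.

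- In [13, (3.8)–(3.12)], the products $\langle d_k,z^k-x_*\rangle$ and $\langle d_k,x^k-z^k\rangle$ are estimated separately, with three further uses of the convexity of $f$. The completed square in (3.3) replaces all of this.
- The triangle inequality in (3.2) replaces the expansion of $\|d_k\|^2$ in [13, (3.16)–(3.17)].
- The term $\alpha_ke_k$ identifies the weak limits directly. The closing argument of [13], which uses the maximal monotonicity of $\nabla f+\partial g$ and the uniform continuity of $\nabla f$, is not needed.

We turn to the projected method, and at the same time remove the assumption on the stepsizes. Let $\Omega\subset H$ be nonempty, closed and convex.

**Algorithm 3.6** ([13]) Proceed as in Algorithm 3.1, but in Step 2 put

$$x^{k+1}=P_\Omega\bigl(x^k-\gamma\eta_kd_k\bigr).$$

The points $x^k,y^k,z^k$ are called $w^k,x^k,y^k$ in [13, Algorithm 3.6].

**Theorem 3.7** *Under the standing assumptions, suppose that $\Omega\cap S_*\neq\emptyset$. Then the sequences $(x^k)$, $(y^k)$ and $(z^k)$ of Algorithm 3.6 converge weakly to a common point of $\Omega\cap S_*$. In particular, taking $\Omega=H$, Theorem 3.4 holds without the assumption $\inf_k\alpha_k>0$.*

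*Proof* The derivation of (3.4) concerns a single iteration and uses no lower bound on $\alpha_k$, so (3.4) holds here. For $x_*\in\Omega\cap S_*$, nonexpansiveness of $P_\Omega$ gives

$$\|x^{k+1}-x_*\|\le\|x^k-\gamma\eta_kd_k-x_*\|.$$

As before, $(\|x^k-x_*\|)$ converges, $r_k\to0$ and $\alpha_ke_k\to0$.

Let $x^{k_n}\rightharpoonup\bar x$. Then $\bar x\in\Omega$, since $x^k\in\Omega$ for $k\ge1$. Passing to a further subsequence, assume that $\alpha_{k_n}\to\bar\alpha\in[0,\sigma]$.

If $\bar\alpha>0$, then $F(y^{k_n})\to F_*$ and $y^{k_n}\rightharpoonup\bar x$, so $\bar x\in S_*$. If $\bar\alpha=0$, then $\alpha_{k_n}<\sigma$ for large $n$, so the preceding trial $(x^{k_n},\alpha_{k_n}/\theta)$ was rejected. Lemma 3.3(i) again gives $\bar x\in S_*$.

By Lemma 2.1, $(x^k)$ converges weakly to a point of $\Omega\cap S_*$. Since $r_k\to0$, the sequences $(y^k)$ and $(z^k)$ have the same weak limit. □

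## 4 An example

The standing assumptions do not imply $\inf_k\alpha_k>0$, so Theorem 3.7 covers cases that Theorem 3.4 does not. An example with vanishing stepsizes for Algorithm 1.1 appears in [4].

Take $H=\mathbb R$, $g=0$ and $f(x)=\frac23|x|^{3/2}$. Then $f'(x)=\operatorname{sign}(x)\sqrt{|x|}$, conditions (1) and (2) hold, and $S_*=\{0\}$. Run Algorithm 3.1 with $\gamma=1$ and $x^0>0$.

Suppose that $x^k>0$. Since $g=0$, the test (3.1) implies

$$|f'(x^k)-f'(y^k)|\le\delta\bigl(|f'(x^k)|+|f'(y^k)|\bigr),$$

which is impossible if $y^k\le0$. Thus $y^k=x^k-\alpha_k\sqrt{x^k}>0$, so $\alpha_k<\sqrt{x^k}$ and $e_k>0$. Now (3.3) gives $d_kx^k>\eta_kd_k^2$. Hence $d_k>0$ and $x^{k+1}=x^k-\eta_kd_k>0$.

By induction, $\alpha_k<\sqrt{x^k}$ for every $k$. Theorem 3.7 gives $x^k\to0$, and therefore $\alpha_k\to0$.

## 5 Conclusion

The convergence theorem of Suantai, Noor, Kankam and Cholamjiak follows from two subgradient inequalities, one completed square and Opial's lemma. Under their standing assumptions, a single lemma on rejected stepsizes shows both that the linesearch terminates and that no lower bound on the stepsizes is needed. The projected algorithm converges for the same reasons whenever $\Omega$ meets $S_*$.
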